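# ADAPTIVE TWO-CHANNEL BLIND DECONVOLUTION NEAR THE RATE OF INNOVATION IN SMOOTHED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two receivers observe an unknown source through continuous-time filters with at most $L$ spikes each. The sufficient condition of Mulleti, Lee, and Eldar for identifying the filters asks for $2L^2$ Fourier measurements per channel and comes without a recovery algorithm. We give a polynomial-time algorithm that needs only $L$ times a polylogarithmic factor, with the frequencies chosen adaptively in polylogarithmically many rounds. The delays are arbitrary and off the grid, and their minimum separation enters the count only through its logarithm. The amplitudes are assumed complex and independent with bounded densities, which covers arbitrary amplitudes after a small random perturbation. The source is arbitrary as long as it does not vanish in the band used. The frequency interval is one sixteenth of the critical one, and inverse-polynomial relative noise is tolerated. At high resolution, the count is optimal up to polylogarithmic factors even among methods that know the source. Without adaptivity, a nearly linear count still suffices when the delays form only small clusters, as uniformly random delays do, and a nearly quadratic count suffices for all delays.

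***Index Terms*—** Sub-Nyquist sampling, continuous-time blind deconvolution, finite rate of innovation, adaptive sampling, smoothed analysis

## 1. INTRODUCTION

In passive radar, sonar, and room acoustics, each receiver records a few delayed copies of a waveform that it does not know. If the waveform were known, $L$ delays and amplitudes could be computed from $2L$ Fourier measurements by finite-rate-of-innovation methods [3, 4]. They could also be computed robustly from $L$ times logarithmically many measurements [5]. A basic question for receiver design is how much more the unknown waveform costs.

Mulleti, Lee, and Eldar [1] posed this as the continuous-time sparse multichannel blind deconvolution (CT-S-MBD) problem. For two coprime channels they give $2L$ measurements per channel as necessary and $2L^2$ as sufficient, as in their discrete-time study [2]. The square arises because the cross relation between two candidate solutions has up to $2L^2$ terms. Their argument concerns uniqueness only and does not treat computation or noise.

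Existing algorithms have other limitations. The linear cross-relation method [6] needs as many samples as the discretized filters have taps. Its noise analysis in [7] also assumes known random subspaces and polylogarithmically many channels. The guarantees for discrete sparse filters in [8, 9] need a number of channels that grows with the signal length, and [10] needs a common support. Off the grid, the guarantee for the atomic-norm method of [11] is conditional on a dual certificate, and the nonconvex method MULAN [12] has no recovery guarantee. Sparse rational interpolation as in [13] has a cost that grows polynomially with the degree, which here is the resolution.

In this paper, we show that two channels and nearly linearly many measurements allow stable recovery in polynomial time. The analysis is smoothed in the sense of [14]: the delays are worst-case, and the complex amplitudes are slightly random. The source must not vanish in the band used, and the relative noise must be inverse-polynomially small. For arbitrary delays the frequencies are chosen adaptively. For delays without large clusters they can be fixed in advance.

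The algorithm narrows down the delays from coarse to fine scales, as sparse Fourier transforms do [5], using Gaussian gridding [15]. Two further ideas make this possible without knowing the source.

- Every approximate solution of the cross relation is the true pair of filters convolved with a pulse of controlled length. This is a stable two-channel form of Titchmarsh's convolution theorem [16]. We prove it by the $\bar\partial$ method used for corona problems [17], with an average lower bound in place of a uniform one.
- The receiver needs to measure only where the remaining candidates disagree, and it can find those frequencies by computation alone. This principle comes from active learning [18]. Our sampling argument follows [19, 20].

Section 2 gives the model. Section 3 presents the necessary conditions, the sufficient conditions, and their proofs. Section 4 concludes.

*Notations:* Uppercase letters denote Fourier transforms. For a discrete measure $\mu=\sum_i\mu_i\delta(t-t_i)$, we also write $\mathcal F\mu(z)=\sum_i\mu_ie^{\mathrm jzt_i}$ and $\|\mu\|_1=\sum_i|\mu_i|$. Sequences are identified with measures on $\mathbb Z$. On $\mathbb C^2$, we use $\langle a,b\rangle=a_1\bar b_1+a_2\bar b_2$, its norm $\|\cdot\|$, and $a\wedge b=a_1b_2-a_2b_1$. The set of points within distance $r$ of $I\subset\mathbb R$ is $I^{(r)}$.

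## 2. PROBLEM FORMULATION

The received signals are $y_n=f*h_n$ for $n=1,2$, where

$$h_n(t)=\sum_{\ell=1}^{L_n}a_{n,\ell}\,\delta(t-\tau_{n,\ell}),\qquad 1\le L_n\le L,$$

and $0\le\tau_{n,1}<\dots<\tau_{n,L_n}<\tau_{\max}$. Let $H=(H_1,H_2)$. A *measurement* at the index $k\in\mathbb Z$ returns one Fourier value from each channel:

$$Y[k]=F(k\omega_0)\big(H(k\omega_0)+Z[k]\big)\in\mathbb C^2. \tag{1}$$

Here $Z[k]$ is the noise relative to the source level. As in [1], we count such measurements and take the sampling front end [4] as given.

An adaptive receiver works in *rounds*. It chooses the indices of each round using the results of earlier rounds. Rounds may use different pulses or frames, so the source may change between them while the filters stay the same. We make four assumptions.

**A1** Delays of the same filter differ by at least $\Delta\in(0,\tau_{\max}]$. They are otherwise arbitrary.

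**A2** The amplitudes are independent complex random variables with $|a_{n,\ell}|\le1$ and densities at most $1/(\pi\sigma^2)$.

**A3** In the band used, $F(k\omega_0)\ne0$ and $\|Z[k]\|\le\nu$. Both $F$ and $Z$ may depend on the filters and on the round, but they are fixed before the indices of that round are drawn.

**A4** The frequency interval is $\omega_0=2\pi/(16\tau_{\max})$.

For example, **A2** holds if an adversary chooses amplitudes of modulus at most $1-\sigma$ and each is then perturbed independently and uniformly in a disc of radius $\sigma$. Note that **A2** forces $\sigma\le1$.

A common scale and a common shift of the filters cannot be observed, so we define recovery up to these.

**Definition 1** (Recovery). *Estimates $(\hat a_{n,\ell},\hat\tau_{n,\ell})$, one for each spike, recover the filters to accuracy $\varepsilon$ if there are $c\ne0$ and $t_0\in\mathbb R$ such that*

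$$|c\,\hat a_{n,\ell}-a_{n,\ell}|\le\varepsilon,\qquad|\hat\tau_{n,\ell}-t_0-\tau_{n,\ell}|\le\varepsilon\Delta\qquad\text{for all }n,\ell.$$

The receiver knows $L,\tau_{\max},\Delta,\sigma$, an accuracy $\varepsilon\in(0,1)$, and a failure probability $\rho\in(0,1)$. Put

$$J=\Big\lceil\log_2\frac{16\tau_{\max}}{\Delta}\Big\rceil,\qquad Q=\frac{400\,LJ}{\sigma^3\rho\,\varepsilon}. \tag{2}$$

Running time counts real arithmetic operations, elementary functions, and random draws. We ask three questions.

**Q1** How many measurements does any method need?

**Q2** Can an efficient, noise-tolerant algorithm come close to that number?

**Q3** When can the sampling set be fixed in advance?

## 3. RECOVERY RESULTS

### 3.1. Necessary Conditions

We first show that the setting of [1] must be relaxed in some way to get below $2L^2$.

**Proposition 1** (Fixed Sets at the Critical Interval). *Replace **A4** by $\omega_0=2\pi/\tau_{\max}$, and fix $\mathcal K\subset\mathbb Z$ with $|\mathcal K|<2L^2$. Then two pairs of $L$-sparse filters with complex amplitudes explain the same noiseless measurements on $\mathcal K$, although they are not related by scale and shift and neither pair has a common zero.*

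*Proof.* The set $\mathcal K$ misses some residue $k_0$ modulo $2L^2$. Put

$$\zeta=e^{\mathrm j(\omega-k_0\omega_0)\tau_{\max}/(2L^2)},\qquad A=\sum_{i=0}^{L-1}\zeta^i,\qquad B=\sum_{i=0}^{L-1}\zeta^{Li},$$

and let $H=(A,B)$ and $\hat H=(-\zeta^{L^2}A,B)$. The pairs are inequivalent because only one filter is shifted. They have no common zeros because $B=L$ wherever $A=0$.

At a measured frequency, $\zeta\ne1$ and $\zeta^{L^2}=\pm1$. If $\zeta^{L^2}=-1$, then $\hat H=H$. Otherwise $AB=(\zeta^{L^2}-1)/(\zeta-1)=0$, and hence $\hat H=\pm H$. The source absorbs the sign. □

The next bound answers **Q1** in our setting by a standard counting argument (cf. [5]).

**Theorem 1** (Necessary Number of Measurements). *Let $L\ge2$, $0<\nu\le1$, $\varepsilon<1/4$, and $n_0=\lfloor\tau_{\max}/\Delta\rfloor-1\ge L-1$. Suppose that an algorithm, possibly adaptive and randomized, takes at most $m$ measurements and recovers the filters to accuracy $\varepsilon$ with probability at least $1/2$ whenever **A1**–**A4** hold. Then, even if the source is known,*

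$$(4L/\nu)^{4m}\ge\frac12\binom{n_0}{L-1}.$$

*Proof.* Take $F=1$. Let the noise round the four real coordinates of $H(k\omega_0)$ to the nearest multiples of $\nu$. For fixed internal randomness, the algorithm then has at most $(4L/\nu)^{4m}$ possible outputs. Give $h_1$ the delay $0$ and a uniformly random set of $L-1$ delays from $\{\Delta,\dots,n_0\Delta\}$. Each output is correct for at most one such set. □

If $\tau_{\max}/\Delta\ge L^2$ and $\nu=Q^{-C}$ for a constant $C$, this gives $m=\Omega(LJ/\log Q)$.

### 3.2. Sufficient Conditions

Our main result answers **Q2**. It is within a factor $O(\log^3Q)$ of the last bound.

**Theorem 2** (Adaptive Sampling). *There is an absolute constant $C$ with the following property. Suppose that **A1**–**A4** hold with $\nu\le Q^{-C}$. Then a randomized algorithm recovers the filters to accuracy $\varepsilon$, with probability at least $1-\rho$ over the amplitudes and its own choices, from*

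$$O(LJ\log^2Q)$$

*measurements taken in $O(J\log Q)$ rounds. All measured frequencies have modulus $O(\Delta^{-1}\log Q)$. The running time is $L^4J(\log Q)^{O(1)}$.*

To address **Q3**, cut the ordered delays of each filter at every gap larger than $\tau_{\max}/(4L)$. Call the resulting pieces *clusters*.

**Theorem 3** (Fixed Sampling Sets). *Under the hypotheses of Theorem 2, the same recovery guarantee holds for a random set $\mathcal K$ drawn before any measurement, with*

1. *$|\mathcal K|=O(L^2J\log^3Q)$ for arbitrary delays;*
2. *$|\mathcal K|=O(\kappa^2LJ\log^4Q)$ if every cluster has at most $\kappa$ delays, where $\kappa\le L$ is known.*

*The running time is polynomial in $L$, $J$, and $\log Q$.*

**Corollary 1** (Random Delays). *Let the delays be independent, uniform on $[0,\tau_{\max})$, and independent of the amplitudes. Put $\Delta=\rho\tau_{\max}/(2L^2)$, and suppose that **A2**–**A4** hold with $\nu\le Q^{-C}$. Then $O\big(L\log^7\frac{2L}{\sigma\rho\varepsilon}\big)$ measurements fixed in advance allow polynomial-time recovery to accuracy $\varepsilon$ with probability at least $1-3\rho$.*

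*Proof.* **A1** fails with probability at most $2L^2\Delta/\tau_{\max}=\rho$. A cluster with more than $\kappa$ delays occurs with probability at most $2L^{\kappa+1}(4L)^{-\kappa}$. Apply Theorem 3 with $\kappa=\min\{L,\lceil\log_4(2L/\rho)\rceil\}$. □

The rest of this section proves Theorems 2 and 3. The algorithm has $J+1$ stages. Each stage receives small sets containing the delays and takes measurements. It then either shrinks these sets or, at the last stage, reads off the answer.

### 3.3. Stages and Regular Filters

Shift both filters so that $\tau_{1,1}=0$. This changes $F$ and $Z$ only by unimodular factors. Let $\mathcal T_n$ be the set of delays of $h_n$, with smallest element $\alpha_n$ and largest element $\beta_n$.

Put $\lambda=\lceil C\log Q\rceil$ and $\eta=e^{-\lambda/2}$, so that $\nu\le\eta$. We write $X\lesssim X'$, or $X=O_*(X')$, if

$$|X|\le(Q\lambda)^cX'$$

for an absolute constant $c$ that does not depend on $C$. Only finitely many such constants occur, and they are the same at every stage. We choose $C$ last, so large that each factor $(Q\lambda)^c$ is below $e^{\lambda/128}$.

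At stage $s\in\{0,\dots,J\}$, let $M_s=240\lambda2^s$ and **measure time in units of $16\tau_{\max}/M_s$**. In these units $\tau_{\max}=M_s/16$, and the index $k$ corresponds to the frequency $x_k=2\pi k/M_s$. The stage uses only indices in its *band* $-M_s/2<k\le M_s/2$. The last band corresponds to physical frequencies of modulus $O(\lambda/\Delta)$.

Let

$$\varphi(t)=e^{-\pi t^2/\lambda},\qquad\Phi(z)=\int\varphi(t)e^{\mathrm jzt}dt=\sqrt\lambda\,e^{-\lambda z^2/(4\pi)}.$$

We blur a discrete measure onto the integers by

$$(\mathcal B\mu)[t]=\sum_{i:\,|t-t_i|\le\lambda}\mu_i\,\varphi(t-t_i),\qquad t\in\mathbb Z.$$

For $z=x+\mathrm jy$ with $|x|\le\pi$ and $|y|\le1$,

$$|\mathcal F\mathcal B\mu(z)-\Phi(z)\mathcal F\mu(z)|\lesssim\eta\sum_i|\mu_i|e^{-yt_i}. \tag{3}$$

Indeed, Poisson summation gives

$$\sum_{t\in\mathbb Z}\varphi(t-\tau)e^{\mathrm jz(t-\tau)}=\sum_{m\in\mathbb Z}\Phi(z+2\pi m)e^{2\pi\mathrm jm\tau}.$$

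The terms with $m\ne0$ total $O(\sqrt\lambda e^{-0.7\lambda})$, because $(\pi^2-1)/(4\pi)>0.7$. The terms with $|t-\tau|>\lambda$ total $O(e^{-2\lambda})$.

Write $p_n=\mathcal Bh_n$. For a pair $w=(w_1,w_2)$ of finite discrete measures, define the *cross residual*

$$e_w=\mathcal B(h_1*w_2-h_2*w_1).$$

If $w$ is supported on $\mathbb Z$, then $e_w=p_1*w_2-p_2*w_1$, and so $\mathcal Fe_w=P\wedge W$.

We also need a quantitative form of coprimeness. Let $H_n^+(z)=e^{-\mathrm j\alpha_nz}H_n(z)$ and $H_n^-(z)=e^{-\mathrm j\beta_nz}H_n(z)$. Superscripts $\pm$ on other pairs denote multiplication by these same factors. Define $\chi=\chi^++\chi^-$, where

$$\chi^\pm(x)=\sup_{y\ge0}\frac1{\|H^\pm(x\pm\mathrm jy)\|^2}+\int_0^\infty\frac{\|(H^\pm)'(x\pm\mathrm jy)\|}{\|H^\pm(x\pm\mathrm jy)\|^3}\,dy. \tag{4}$$

**Definition 2** (Regular Filters). *The filters are regular at a stage if the following hold in its units.*

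**R1** $\displaystyle\int_{\mathbb R}\frac{\chi(x)}{\pi(1+x^2)}\,dx\le Q$.

**R2** *The numbers $a_{n,\ell}$, $H_n^\pm(\pm\mathrm j/128)$, and $(p_n*\varphi)(t_{n,\ell})$ all have modulus at least $1/Q$. Here $t_{n,\ell}$ is a fixed integer nearest to $\tau_{n,\ell}$.*

**Lemma 1.** *Under **A2**, $\mathbb E\chi(x)\le52L\sigma^{-3}$ for every $x$. The filters are regular at all stages with probability at least $1-\rho/4$.*

*Proof.* Fix $z$ in the closed upper half-plane. The two entries of $H^+(z)$ are independent, and each contains one amplitude with coefficient $1$. Hence $\Pr(\|H^+(z)\|\le r)\le(r/\sigma)^4$. The same holds for the limit $H^+(\mathrm j\infty)=(a_{1,1},a_{2,1})$. Integrating these tail bounds gives

$$\mathbb E\|H^+(z)\|^{-3}\le4\sigma^{-3},\qquad\mathbb E\|H^+(\mathrm j\infty)\|^{-2}\le2\sigma^{-2}.$$

Also,

$$\|(H^+)'(x+\mathrm jy)\|\le\sum_{n,\ell}(\tau_{n,\ell}-\alpha_n)e^{-y(\tau_{n,\ell}-\alpha_n)},$$

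and the right side has integral at most $2L$ over $y\ge0$, whatever the delays are. The integral in (4) therefore has mean at most $8L\sigma^{-3}$.

Since $|\partial_y\|H^+\|^{-2}|\le2\|(H^+)'\|/\|H^+\|^3$, the supremum in (4) is at most $\|H^+(\mathrm j\infty)\|^{-2}$ plus twice that integral. Thus $\mathbb E\chi^+(x)\le26L\sigma^{-3}$. The same argument applies to $\chi^-$.

By Markov's inequality, **R1** fails at a given stage with probability at most $52L/(\sigma^3Q)$. Condition **R2** concerns at most $8L$ linear forms in the amplitudes, each having a coefficient of modulus at least $1/2$. Each form is too small with probability at most $4/(\sigma Q)^2$. The total over all stages is at most $53L(J+1)/(\sigma^3Q)\le\rho/4$. □

### 3.4. Approximate Solutions of the Cross Relation

The next lemma describes all pairs with a small cross residual. Its estimates do not depend on the length of the filters in grid units, which grows exponentially with $s$.

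**Lemma 2** (Stable Division). *Suppose that $\int\chi(x)(1+x^2)^{-1}dx\lesssim1$. Let $u,v\in\mathbb R$, and let $w$ be a pair of finite discrete measures with*

$$\|w_n\|_1\lesssim1,\qquad\operatorname{supp}w_n\subseteq[\alpha_n+u,\beta_n+v],\qquad\|e_w\|_1\lesssim\eta.$$

*Then there is a function $g$ with $|g|\lesssim1$, vanishing outside $[u-\lambda,v+\lambda]$, such that*

$$(w_n*\varphi)(t)=(h_n*g)(t)+O_*(\eta),\qquad t\in\mathbb R,\quad n=1,2. \tag{5}$$

*In particular, $g=0$ if $v+\lambda<u-\lambda$.*

*Proof.* Work in the strip $z=x+\mathrm jy$, $0\le y\le1$. Put $U=\Phi W^+$ and $E=H^+\wedge U$. Then $\|H^+\|\le2L$ and $\|U\|\lesssim|\Phi|e^{-uy}$. We claim that

$$|E(z)|\lesssim\frac{\eta\,e^{(\lambda-u)y}}{1+x^2}. \tag{6}$$

Let $\mu=h_1*w_2-h_2*w_1$, so that $E=e^{-\mathrm j(\alpha_1+\alpha_2)z}\Phi\,\mathcal F\mu$. The measure $\mu$ is supported in $t\ge\alpha_1+\alpha_2+u$, and $e_w=\mathcal B\mu$ extends at most $\lambda$ further to the left. For $|x|\le\pi$, (6) follows from (3) and the bound on $\|e_w\|_1$. For $|x|>\pi$, it follows from $|\Phi(z)|\lesssim\eta/(1+x^2)$.

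The vector $H^+$ does not vanish in the strip. Indeed, a zero with real part $x_0$ would make $\chi(x)$ at least a constant times $|x-x_0|^{-2}$ near $x_0$, contrary to the hypothesis. We may therefore define the smooth function

$$G=\frac{\langle U,H^+\rangle}{\|H^+\|^2}.$$

Since $GH^+$ is the orthogonal projection of $U$ onto $H^+$, and since $U$ and $H^+$ are holomorphic,

$$\|U-GH^+\|=\frac{|E|}{\|H^+\|},\qquad\bar\partial G=\frac{\langle U-GH^+,(H^+)'\rangle}{\|H^+\|^2}. \tag{7}$$

Consequently,

$$|G|\le\|U\|\sqrt{\chi(x)},\qquad|\bar\partial G|\le|E|\,\frac{\|(H^+)'\|}{\|H^+\|^3}. \tag{8}$$

By Cauchy–Schwarz, $\int\sqrt{\chi(x)}(1+x^2)^{-1}dx\lesssim1$. Hence $G$ is integrable over the strip, and

$$g_0(t)=\frac1{2\pi}\int_{\mathbb R}G(x)e^{-\mathrm jxt}dx$$

satisfies $|g_0|\lesssim1$.

On the real line, the factors $e^{-\mathrm j\alpha_nx}$ are unimodular. There $G=\langle\Phi W,H\rangle/\|H\|^2$, and (6) and (7) give $\int\|\Phi W-GH\|\,dx\lesssim\eta$. Fourier inversion proves (5) with $g_0$ in place of $g$.

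It remains to localize $g_0$. Apply Green's formula to $G(z)e^{-\mathrm jzt}$ on rectangles exhausting the strip. By integrability, the contributions of the vertical sides tend to zero along a suitable sequence. Thus

$$2\pi|g_0(t)|\le e^t\int_{\mathbb R}|G(x+\mathrm j)|\,dx+2\int_{\mathbb R}\int_0^1|\bar\partial G|\,e^{yt}\,dy\,dx.$$

Let $t\le u-\lambda$. By (8), the first term is $\lesssim e^{t-u+\lambda/(4\pi)}\le\eta$. By (4), (6), and (8), the second is $\lesssim\eta\int\chi(x)(1+x^2)^{-1}dx\lesssim\eta$.

Now repeat the argument with $H^-$ and $W^-$ in the strip $-1\le y\le0$. The bound (6) holds there with $e^{(\lambda+v)|y|}$ as the exponential factor. The resulting function $G$ has the same values on the real line. Hence $|g_0(t)|\lesssim\eta$ also for $t\ge v+\lambda$.

Let $g$ be the restriction of $g_0$ to $[u-\lambda,v+\lambda]$. Since $\|h_n\|_1\le L$, replacing $g_0$ by $g$ changes the convolution by $O_*(\eta)$. □

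### 3.5. Design of the Sampling Sets

A stage starts with known sets $I_n$, each a finite union of intervals, such that

$$\mathcal T_n\subseteq I_n\subseteq\mathcal T_n^{(30\lambda)},\qquad n=1,2. \tag{9}$$

At stage $0$ we have $\tau_{\max}=15\lambda$, so $I_1=I_2=[-15\lambda,15\lambda]$ satisfies (9).

Put $S_n=\mathbb Z\cap I_n^{(\lambda)}$ and $\bar S_n=\mathbb Z\cap\mathcal T_n^{(31\lambda)}$. Then

$$\operatorname{supp}p_n\subseteq S_n\subseteq\bar S_n,\qquad|\bar S_n|\le63L\lambda.$$

The *candidates* are the vectors $w\in\mathbb C^{S_1}\oplus\mathbb C^{S_2}$. This space has dimension $d\le126L\lambda$.

For a measured index $k$, choose by a fixed rule a unit vector $\xi_k$ orthogonal to $Y[k]$. By (1), $|\xi_k^*H(x_k)|\le\nu$. If $\mathcal K_s$ is the list of indices measured at this stage, define

$$q(w)=w^*Aw=\|w\|_2^2+\eta^{-2}\sum_{k\in\mathcal K_s}|\xi_k^*W(x_k)|^2,\qquad\mathcal N=\{w:q(w)\le1\}.$$

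All our lists have $|\mathcal K_s|\lesssim1$. By (3), $|\xi_k^*P(x_k)|\lesssim\eta$. Therefore

$$q(p)\lesssim1, \tag{10}$$

so the ellipsoid $\mathcal N$ contains a non-negligible multiple of the true blurred pair.

Call $\mathcal K_s$ *complete* if $\|e_w\|_1\lesssim\eta$ for every $w\in\mathcal N$. To obtain complete lists, we use the following standard fact. Put $m(D)=\lceil8D\log(DQ^3)\rceil$.

**Sampling fact.** *Let $T\subset\mathbb Z$ have at most $D$ elements, distinct modulo $M_s$. Draw $m(D)$ indices $k_i$ independently and uniformly from the band. Except with probability $Q^{-3}$, every sequence $e$ supported on $T$ satisfies*

$$\|e\|_1\le\sqrt{2D}\,\max_i|\mathcal Fe(x_{k_i})|. \tag{11}$$

To see this, note that the vectors $(e^{\mathrm jx_{k_i}t})_{t\in T}$ are isotropic and have squared norm at most $D$. By the matrix Chernoff bound [21, Thm. 1.1], the sum of their outer products has least eigenvalue below $m(D)/2$ with probability at most $De^{-m(D)/(8D)}$. Otherwise, (11) follows from Cauchy–Schwarz.

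The residual of every candidate is supported on $\bar S_1+\bar S_2$. This set depends only on the delays and the stage. It has at most $D=(63L\lambda)^2$ elements and diameter at most $M_s/8+124\lambda<M_s$. Call $m(D)$ random indices, for this $D$, a *pool*. A pool has more than $L^2$ entries, but only a few of them need to be measured.

**Lemma 3** (Adaptive Lists). *If (9) holds, then $O(\lambda)$ rounds of $8d$ measurements produce a complete list, except with probability $2/Q$.*

*Proof.* Draw a pool without measuring it, and start with an empty list. Let $R_k$ be the $2\times d$ matrix with $R_kw=W(x_k)$, and put $\Sigma_k=R_kA^{-1}R_k^*$. Call a pool entry *undecided* if the smaller eigenvalue of $\Sigma_k$ exceeds $\eta^2$. This can be tested without measuring at $k$. Since $A$ only increases, a decided entry stays decided.

In each round, draw $m=8d$ undecided entries independently and uniformly, and measure them. Stop when no undecided entry remains, or after $\lceil\log_4(Q\,m(D))\rceil=O(\lambda)$ rounds.

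Fix a round and condition on the past. By **A3**, the vectors $r_k=\eta^{-1}R_k^*\xi_k$ for this round are fixed before the draw. Measuring $k$ adds $r_kr_k^*$ to $A$.

For the analysis, make one extra draw $k_{m+1}$, and put

$$A'=A+\sum_{i=1}^{m+1}r_{k_i}r_{k_i}^*,\qquad b_i=r_{k_i}^*(A'-r_{k_i}r_{k_i}^*)^{-1}r_{k_i}.$$

The Sherman–Morrison formula gives

$$\sum_{i=1}^{m+1}\frac{b_i}{1+b_i}=\sum_{i=1}^{m+1}r_{k_i}^*A'^{-1}r_{k_i}\le d.$$

Thus at most $2d$ of the $b_i$ exceed $1$. By exchangeability, $\Pr(b_{m+1}>1)\le2d/(m+1)\le1/4$.

If $k_{m+1}$ is still undecided after the round, then $b_{m+1}=\eta^{-2}\xi_{k_{m+1}}^*\Sigma_{k_{m+1}}\xi_{k_{m+1}}>1$. Hence each round divides the expected number of undecided entries by at least $4$. At the end none remains, except with probability $1/Q$.

For a decided entry, $\Sigma_k\preceq R_kR_k^*\preceq dI$ gives $\det\Sigma_k\le d\eta^2$. Write

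$$[R_kp,\ R_kw]=(R_kA^{-1/2})\,(A^{1/2}[p,\ w]).$$

The Cauchy–Binet formula and Cauchy–Schwarz yield

$$|\mathcal Fe_w(x_k)|^2=|P(x_k)\wedge W(x_k)|^2\le\det\Sigma_k\;q(p)\,q(w).$$

By (10), $|\mathcal Fe_w(x_k)|\lesssim\eta$ on the whole pool for every $w\in\mathcal N$. Now apply (11). □

**Lemma 4** (Fixed Lists). *A list of length $O(L^2\lambda^3)$ can be drawn in advance so that, outside an event of probability $2/Q$, it is complete whenever (9) holds. If **A2** holds and all clusters have at most $\kappa$ delays, length $O(\kappa^2L\lambda^4)$ suffices.*

*Proof.* Let $w\in\mathcal N$. At a measured index, each of $W$, $P$, and $H$ has component $O_*(\eta)$ along $\xi_k$. Hence

$$|P(x_k)\wedge W(x_k)|\lesssim\eta,\qquad|H(x_k)\wedge W(x_k)|\lesssim\eta. \tag{12}$$

Measuring a whole pool and applying (11) proves the first claim.

For the second claim, let $s_0=\lceil\log_2(8L)\rceil$, so that $M_{s_0}=O(L\lambda)$. If $s<s_0+4$, measure the whole band. Then (12) and the inverse discrete Fourier transform give completeness.

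If $s\ge s_0+4$, put $D'=(63\kappa\lambda)^2$. Draw $m(D')$ *centers* uniformly from the band, and measure every index of the band within $M_{s_0}/2$ of a center. This list has the stated length.

In the units of stage $s_0$, clusters of the same filter are more than $30\lambda$ apart, and $w_n$ is supported within $2\lambda$ of $\mathcal T_n$. Thus $h_n$ and $w_n$ split into parts $h_\Gamma$ and $w_\Gamma$ indexed by clusters. For a cluster $\Gamma$ of $h_1$, a cluster $\Gamma'$ of $h_2$, and a center of frequency $\Omega$, we claim that

$$H_\Gamma(\Omega)W_{\Gamma'}(\Omega)-H_{\Gamma'}(\Omega)W_\Gamma(\Omega)=O_*(\eta), \tag{13}$$

provided that $|\Omega|\le15\pi/16$ in the units of stage $s$.

For such a center, the surrounding block of $M_{s_0}$ indices lies in the band and is measured. Multiply $h$ and $w$ by $e^{\mathrm j\Omega t}$, and pass to the units of stage $s_0$. The cross residual of the modulated pairs has support of diameter less than $M_{s_0}$. By (3) and (12), all $M_{s_0}$ of its discrete Fourier coefficients are $O_*(\eta)$. Since $M_{s_0}\lesssim1$, its $\ell_1$ norm is $O_*(\eta)$.

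Modulation replaces $\chi(x)$ by $\chi(\Omega+x)$. By Lemma 1 and Markov's inequality,

$$\int\frac{\chi(\Omega+x)}{\pi(1+x^2)}\,dx\le Q^2m(D')\lesssim1$$

for all centers, except with probability $1/Q$. We may therefore apply Lemma 2 to the modulated pairs with $u=-2\lambda$ and $v=2\lambda$.

Integrate (5) over the points within $15\lambda$ of the convex hull of a cluster $\Gamma$. This interval has length $\lesssim1$, and the Gaussian tails across its endpoints are $O_*(\eta)$. We obtain

$$\sqrt\lambda\,W_\Gamma(\Omega)=H_\Gamma(\Omega)\int g+O_*(\eta).$$

The function $g$ is the same for all clusters of both filters, so (13) follows.

Return to the units of stage $s$, and write

$$e_w=\sum_{\Gamma,\Gamma'}\mathcal B(h_\Gamma*w_{\Gamma'}-h_{\Gamma'}*w_\Gamma).$$

By (3), the transform of each summand is $O_*(\eta)$ at every center. For $|\Omega|\le15\pi/16$ this uses (13), and otherwise it uses $\Phi(\Omega)\lesssim\eta$. Each summand is supported on a subset of $\bar S_1+\bar S_2$ that is determined by the delays and has at most $D'$ elements. Apply (11) to these at most $L^2$ subsets. The additional failure probability is at most $L^2Q^{-3}\le1/Q$. □

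### 3.6. Recovery of the Filters

The remaining steps only maximize linear functionals over ellipsoids. The maximum of $|c^*w|$ over $\mathcal N$ is $(c^*A^{-1}c)^{1/2}$, attained at a multiple of $A^{-1}c$. Restricting the support of $w$ replaces $A$ by a principal submatrix.

**Lemma 5** (Refinement). *Suppose that (9) holds, the filters are regular, and the list is complete. Then one can compute sets $I_n'$ with $\mathcal T_n\subseteq I_n'\subseteq\mathcal T_n^{(14\lambda)}$.*

*Proof.* We locate the ends of both filters. This forces the pulse $g$ in Lemma 2 to be short, which in turn locates every spike.

*Step 1: offsets between the channels.* Let $z_0=\mathrm j/128$. Choose $w\in\mathcal N$ maximizing $|W_1(z_0)|$, and put

$$\hat\alpha=-128\log|W_2(z_0)/W_1(z_0)|.$$

Since $\Phi(z_0)\ge1$, (3) and **R2** give $|P_1^+(z_0)|\ge1/(2Q)$. By (10) and maximality, $|W_1^+(z_0)|\gtrsim1$. Apply (6) with $u=-31\lambda$ and divide by $\Phi H_1^+W_1^+$. This gives

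$$\left|\frac{W_2^+(z_0)}{W_1^+(z_0)}-\frac{H_2^+(z_0)}{H_1^+(z_0)}\right|\lesssim\eta e^{32\lambda/128}=e^{-\lambda/4}.$$

The second ratio has modulus between $1/(LQ)$ and $LQ$. So the first has modulus between $1/(2LQ)$ and $2LQ$. At $z_0$ we have $W_2/W_1=e^{-(\alpha_2-\alpha_1)/128}\,W_2^+/W_1^+$, and $\alpha_1=0$. Hence

$$|\hat\alpha-\alpha_2|\le128\log(2LQ)\le\lambda.$$

Similarly, choose $w\in\mathcal N$ maximizing $|W_1(-z_0)|$, and put $\hat\beta=128\log|W_2(-z_0)/W_1(-z_0)|$. The same argument in the lower half-plane gives

$$|\hat\beta-(\beta_2-\beta_1)|\le\lambda.$$

*Step 2: the length of $h_1$.* For $b\in\lambda\mathbb Z$, let $\mathcal N(b)$ consist of those $w\in\mathcal N$ with

$$\operatorname{supp}w_1\subseteq[-\lambda,b],\qquad\operatorname{supp}w_2\subseteq[\hat\alpha-2\lambda,\ b+\hat\beta].$$

Define

$$\mathcal V_n(b)=\Big\{t\in S_n:\ \max_{w\in\mathcal N(b)}|(w_n*\varphi)(t)|\ge\sqrt\eta\Big\}.$$

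If $b\ge\beta_1+2\lambda$, then $p/\sqrt{q(p)}\in\mathcal N(b)$. By **R2** and (10), $\mathcal V_n(b)$ then contains every $t_{n,\ell}$.

In the other direction, Lemma 2 applies to every $w\in\mathcal N(b)$ with $u=-3\lambda$ and $v=b-\beta_1+\lambda$. Its error is below $\sqrt\eta$, so

$$\mathcal V_n(b)\subseteq\mathcal T_n+[-4\lambda,\ b-\beta_1+2\lambda]. \tag{14}$$

In particular, $\mathcal V_1(b)$ is empty when $b<\beta_1-6\lambda$.

Let $b_0$ be the least $b\in\lambda\mathbb Z$ for which $\mathcal V_1(b)$ is nonempty. We have shown that

$$\beta_1-6\lambda\le b_0<\beta_1+3\lambda.$$

To find $b_0$, it suffices to test the multiples of $\lambda$ within $40\lambda$ of $\max S_1$.

*Step 3: the new sets.* Put $b_1=b_0+8\lambda$, so that $\beta_1+2\lambda\le b_1<\beta_1+11\lambda$. Then $\mathcal V_n(b_1)$ contains every $t_{n,\ell}$, and by (14) it lies within $13\lambda$ of $\mathcal T_n$. Take $I_n'=\mathcal V_n(b_1)^{(1/2)}$. □

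The next stage has half the time unit. There $14\lambda$ becomes $28\lambda$, so (9) holds again. Only the sets $I_n'$ are passed on, and therefore numerical errors do not accumulate across stages.

**Lemma 6** (Final Estimates). *At stage $J$, suppose that (9) holds, the filters are regular, and the list is complete. Then one can recover the filters to accuracy $\varepsilon$.*

*Proof.* By (2), delays of the same filter are now at least $240\lambda$ apart. Cutting $S_n$ at every gap larger than $100\lambda$ thus gives exactly one piece $S_{n,\ell}$ for each delay, lying within $31\lambda$ of it.

Choose $w\in\mathcal N$ maximizing $|\sum_{t\in S_{1,1}}w_1[t]|$, and output

$$\hat a_{n,\ell}=\sum_{t\in S_{n,\ell}}w_n[t],\qquad\hat\tau_{n,\ell}=\operatorname{Re}\Big(\frac1{\hat a_{n,\ell}}\sum_{t\in S_{n,\ell}}t\,w_n[t]\Big).$$

Comparison with $p/\sqrt{q(p)}$ and **R2** gives $|\hat a_{1,1}|\gtrsim1$.

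Apply Lemma 2 with $-u=v=31\lambda$, and put $\gamma_i=\int t^ig(t)\,dt$ for $i=0,1$. Then $|\gamma_i|\lesssim1$. Integrate (5) against $1$ and against $t-\tau_{n,\ell}$ over $|t-\tau_{n,\ell}|\le120\lambda$. Exactly one translate of $g$ meets this interval, and the Gaussian tails across its endpoints contribute $O_*(\eta)$. Therefore

$$\sqrt\lambda\,\hat a_{n,\ell}=\gamma_0a_{n,\ell}+O_*(\eta),\qquad\sqrt\lambda\sum_{t\in S_{n,\ell}}(t-\tau_{n,\ell})w_n[t]=\gamma_1a_{n,\ell}+O_*(\eta).$$

The first identity with $n=\ell=1$ gives $|\gamma_0|\gtrsim1$. Since $|a_{n,\ell}|\ge1/Q$, we conclude that

$$\frac{\sqrt\lambda}{\gamma_0}\hat a_{n,\ell}=a_{n,\ell}+O_*(\eta),\qquad\hat\tau_{n,\ell}=\tau_{n,\ell}+\operatorname{Re}\frac{\gamma_1}{\gamma_0}+O_*(\eta).$$

Both errors are at most $1/Q\le\varepsilon$, and the time unit is smaller than $\Delta$. □

*Proof of Theorems 2 and 3.* At each stage, obtain the list from Lemma 3 for Theorem 2, or from Lemma 4 for Theorem 3. Apply Lemma 5 at stages $0,\dots,J-1$ and Lemma 6 at stage $J$. Declare failure if $d>126L\lambda$ or if a step is undefined, so that the resource bounds always hold.

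If the filters are regular at all stages and all lists are complete, then (9) holds throughout by induction, and the output is correct. By Lemmas 1, 3, and 4, the failure probability is at most $\rho/4+2(J+1)/Q\le\rho$.

An adaptive stage takes $O(d\lambda)=O(L\lambda^2)$ measurements in $O(\lambda)$ rounds. Its main cost is to compute $\Sigma_k$ for $O(L^2\lambda^3)$ pool entries in each round, at $O(d^2)$ operations per entry once $A^{-1}$ is known. Since $\lambda=O(\log Q)$, summing over the stages proves Theorem 2.

For Theorem 3, let $\mathcal K$ be the union of the $J+1$ lists of Lemma 4, all of which are drawn in advance. □

Theorem 2 and the first part of Theorem 3 use the randomness of the amplitudes only to obtain regularity. They therefore also hold for every fixed pair of filters, real or complex, that has $|a_{n,\ell}|\le1$ and is regular at all stages.

## 4. CONCLUSION

We showed that, for slightly perturbed complex amplitudes and inverse-polynomial relative noise, an unknown nonvanishing source need not raise the number of measurements from order $L$ to order $L^2$. Two channels and a polylogarithmic overhead suffice for arbitrary delays, and recovery takes polynomial time. The resolution $\tau_{\max}/\Delta$ enters the number of measurements, the running time, and the tolerated noise only through its logarithm.

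Adaptivity can be dropped when the clusters of delays are small. We have not proved that a fixed set of nearly linear size works for all delays, nor that perturbed real amplitudes are regular. The noise exponent $C$ is large and has not been optimized.

## References

[1] S. Mulleti, K. Lee, and Y. C. Eldar, "Sub-Nyquist multichannel blind deconvolution," in *Proc. IEEE ICASSP*, 2021.

[2] S. Mulleti, K. Lee, and Y. C. Eldar, "Identifiability conditions for compressive multichannel blind deconvolution," *IEEE Trans. Signal Process.*, vol. 68, pp. 4627–4642, 2020.

[3] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, pp. 1417–1428, 2002.

[4] R. Tur, Y. C. Eldar, and Z. Friedman, "Innovation rate sampling of pulse streams with application to ultrasound imaging," *IEEE Trans. Signal Process.*, vol. 59, no. 4, pp. 1827–1842, 2011.

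[5] E. Price and Z. Song, "A robust sparse Fourier transform in the continuous setting," in *Proc. IEEE FOCS*, 2015; arXiv:1609.00896.

[6] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[7] K. Lee, F. Krahmer, and J. Romberg, "Spectral methods for passive imaging: Non-asymptotic performance and robustness," *SIAM J. Imaging Sci.*, vol. 11, 2018; arXiv:1708.04343.

[8] L. Wang and Y. Chi, "Blind deconvolution from multiple sparse inputs," *IEEE Signal Process. Lett.*, vol. 23, no. 10, pp. 1384–1388, 2016.

[9] W. Wang, B. Guo, Z. Yang, S. Chen, and J. Shi, "Jointly sparse blind deconvolution via Riemannian optimization," arXiv:2608.04465, 2026.

[10] Y. Xiong and Y. M. Lu, "Blind estimation and low-rate sampling of sparse MIMO systems with common support," in *Proc. IEEE ICASSP*, 2012, pp. 3893–3896.

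[11] M. F. Da Costa and Y. Chi, "Self-calibrated super resolution," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2019, pp. 230–234.

[12] H. Peić Tukuljac, A. Deleforge, and R. Gribonval, "MULAN: A blind and off-grid method for multichannel echo retrieval," in *Proc. NeurIPS*, 2018; arXiv:1810.13338.

[13] A. Cuyt and W.-s. Lee, "Sparse interpolation of multivariate rational functions," *Theoret. Comput. Sci.*, vol. 412, pp. 1445–1456, 2011.

[14] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, no. 3, pp. 385–463, 2004.

[15] A. Dutt and V. Rokhlin, "Fast Fourier transforms for nonequispaced data," *SIAM J. Sci. Comput.*, vol. 14, no. 6, pp. 1368–1393, 1993.

[16] E. C. Titchmarsh, "The zeros of certain integral functions," *Proc. London Math. Soc. (2)*, vol. 25, pp. 283–302, 1926.

[17] L. Hörmander, "Generators for some rings of analytic functions," *Bull. Amer. Math. Soc.*, vol. 73, pp. 943–949, 1967.

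[18] D. Cohn, L. Atlas, and R. Ladner, "Improving generalization with active learning," *Machine Learning*, vol. 15, pp. 201–221, 1994.

[19] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, pp. 488–499, 1995.

[20] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015, pp. 181–190.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
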